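\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\begin{document}
\title{Breaking Points of Biproportional Apportionment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Biproportional apportionment} fills a parliament so that every district and every party receives a prescribed number of seats. It scales the rows and columns of the vote matrix and rounds the entries at a threshold $\delta$. We ask how many times the outcome can change as $\delta$ moves from $0$ to $1$. For ordinary apportionment among $n$ states, the number of such \emph{breaking points} is known to be $\calO(n^{4/3})$.

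We show that no polynomial bound holds for matrices: there are elections with $n$ districts, $n$ parties, and at most $2n$ seats that have $n^{\Omega(\log n)}$ breaking points. This suggests that, with $k$ parties, the degree of the best polynomial bound in $n$ should grow with $k$, as it does in the direct estimate $n^{\calO(k)}$. Our main result is that it does not. Every election with positive votes, $n$ districts, and $k$ parties has at most $C_k n^9$ breaking points, where $C_k$ depends only on $k$ and not on the votes or the house size.
\end{abstract}

\section{Introduction}

Many parliaments are meant to reflect both where citizens live and how they vote. Apportioning each district separately achieves the first goal, but its rounding errors can accumulate and distort the party totals. Balinski and Demange~\cite{BD89a,BD89b} proposed to meet both goals at once: multiply the votes of each party in each district by a district factor and a party factor, round the products, and choose the factors so that all totals come out right. The method was first used in Zurich in 2006 and has since spread to several Swiss cantons~\cite{Puk17}.

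The legislator must still decide how to round. A stationary rule rounds up when the fractional part exceeds a threshold $\delta$. The values $0$, $1/2$, and $1$ give the rules of Adams, Webster/Sainte-Lagu\"e, and Jefferson/D'Hondt. For a single vector of $n$ populations, Cembrano, Correa, Schmidt-Kraepelin, Tsigonias-Dimitriadis, and Verdugo~\cite{CCSTV} showed that this decision leaves few options. The outcome changes at only $\calO(n^{4/3})$ values of $\delta$, which they call breaking points, however large the house is. Their proof identifies the single multiplier of the method with a level in an arrangement of lines.

In a matrix there is one multiplier for each row and each column, and a seat can be passed along a chain that involves every party. \emph{How many breaking points can a biproportional election have, and how does their number depend on the number of parties?}

\subsection{Our Contribution and Techniques}

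We consider positive vote matrices with $n$ districts and $k$ parties, and we keep the district and party totals fixed while $\delta$ varies. Theorem~\ref{thm:main} states that there are at most $C_kn^9$ breaking points, and that there can be $n^{\Omega(\log n)}$ of them when $k=n$. The number of parties thus has a superpolynomial effect, but this effect can be confined to the constant factor.

The upper bound is proved in Section~\ref{sec:upper}. Each breaking point comes from a cycle of seat exchanges through at most $k$ districts, so counting cycles gives $n^{\calO(k)}$. To remove $k$ from the exponent, we first pass to intervals of $\delta$ on which exchanges between the same two parties have almost parallel cost curves. On such an interval, we look at periods in which a given set of party pairs trades many seats while all other pairs trade few. The trades are then driven by a bounded number of rational functions, so that a potential function limits how often they can repeat. A recursion over the trading volume and the number of active pairs combines these local estimates without multiplying their exponents.

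The lower bound is proved in Section~\ref{sec:lower}. We embed parametric shortest path problems in an arbitrarily small neighborhood of $\delta=1/2$. Partial fractions let us build the required slopes from cells with few seats, so that $2n$ seats suffice. In contrast, ordinary apportionment of $H$ seats has $\calO(nH)$ breaking points by majorization alone~\cite{CCSTV,MOP02}.

\subsection{Related Work}

The closest work is~\cite{CCSTV}, which relates breaking points of vector instances to levels in line arrangements. Results of Dey~\cite{Dey98} and T\'oth~\cite{Tot01} then place the worst case between $ne^{\Omega(\sqrt{\ln n})}$ and $\calO(n^{4/3})$. From~\cite{CCSTV} we also take the idea of first showing that only linearly many seats are ever in question. Jones, Ohlinger, and Wilson~\cite{JOW25} study the sequences in which stationary divisor methods award seats.

Rote and Zachariasen~\cite{RZ07} and Gaffke and Pukelsheim~\cite{GP08} formulate biproportional apportionment as a minimum-cost flow problem, and we work with this formulation throughout. Mathieu and Verdugo~\cite{MV21} consider parity constraints, and Cembrano, Correa, and Verdugo~\cite{CCV22} treat more than two dimensions. We are not aware of earlier work that counts biproportional outcomes as the threshold varies.

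In parametric optimization with linear costs, Carstensen~\cite{Car83} showed that a shortest path can change $n^{\Omega(\log n)}$ times. Mulmuley and Shah~\cite{MS01} achieved this with short coefficients and transferred it to matchings, and Gajjar and Radhakrishnan~\cite{GR19} extended it to planar graphs. Our lower bound rests on these results. Hrube\v{s} and Yehudayoff~\cite{HY23} discuss the corresponding question for projections of the Birkhoff polytope. For partitions of $n$ items into a fixed number of parts, Hwang, Onn, and Rothblum~\cite{HOR99} obtain polynomial vertex bounds whose degree grows with the number of parts. Our upper bound borrows two further tools: arguments with large reduced costs in the style of Tardos~\cite{Tar85}, and a lemma of Goemans published by Radzik~\cite{Rad92}.

\section{Preliminaries}

Let $\NN=\{1,2,\dots\}$, $\NN_0=\NN\cup\{0\}$, and $[n]=\{1,\dots,n\}$. An \emph{instance} with $n\ge2$ districts and $k\ge 2$ parties consists of votes $v\in\NN^{n\times k}$, district totals $a\in\NN^n$, and party totals $b\in\NN^k$. Both $a$ and $b$ sum to the \emph{house size} $H$. A matrix $x\in\NN_0^{n\times k}$ is \emph{feasible} if it has row sums $a$ and column sums $b$.

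For $\delta\in(0,1]$, the \emph{outcome} $f(\delta)$ is the set of feasible matrices $x$ for which there are positive multipliers $\lambda_i,\mu_j$ with
\begin{equation}\label{eq:def}
x_{ij}-1+\delta\le \lambda_iv_{ij}\mu_j\le x_{ij}+\delta\qquad\text{for all } i\in[n],\ j\in[k].
\end{equation}
We leave out $\delta=0$, where no such matrix need exist. An \emph{apportionment} is a matrix that belongs to some outcome.

A \emph{seat} is a triple $e=(i,j,t)$ with $t\in\NN_0$. It lies in the \emph{cell} $(i,j)$ and has cost
\[
w_e(\delta)=\ln\frac{t+\delta}{v_{ij}}.
\]
We identify a matrix $x$ with the set of seats $\{(i,j,t):t<x_{ij}\}$ and with the indicator vector of this set. Its \emph{cost function} is $\delta\mapsto w(\delta)\cdot x$.

\begin{fact}[\cite{RZ07,GP08}]\label{fact:flow}
For every $\delta\in(0,1]$, the outcome $f(\delta)$ is the set of feasible matrices minimizing $w(\delta)\cdot x$.
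\end{fact}

Costs increase strictly with $t$, so the minimizers stay the same if we allow arbitrary sets of seats with the right totals. Except in the lower bound, the constants in our asymptotic notation may depend on $k$.

\section{The Combinatorial Structure of Biproportional Divisor Methods}\label{sec:structure}

\paragraph{Breaking points.} The following definition extends that of~\cite{CCSTV}, except that it does not count the endpoints $0$ and $1$.

\begin{definition}
A value $\tau\in(0,1)$ is a \emph{breaking point} if $f$ is not constant on any neighborhood of $\tau$.
\end{definition}

If all matrices in $f(\tau)$ have the same cost function, then $f$ is constant near $\tau$ by continuity. Hence, at a breaking point, $f(\tau)$ contains two matrices with different cost functions. Two different cost functions agree at only finitely many points, so the number of breaking points is finite.

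\paragraph{Apportionments can return.} For a vector instance, the thresholds that produce a given apportionment form an interval~\cite{CCSTV}. This already fails for $2\times2$ matrices. Take $a=b=(4,11)$ and
\[
v=\begin{pmatrix}9&14\\14&44\end{pmatrix},\qquad
x=\begin{pmatrix}2&2\\2&9\end{pmatrix},\qquad
x'=\begin{pmatrix}1&3\\3&8\end{pmatrix}.
\]
No other matrix is ever optimal, and $w(\delta)\cdot(x-x')$ has the sign of
\[
49(1+\delta)(8+\delta)-99(2+\delta)^2=(10\delta-1)(4-5\delta).
\]
The method therefore returns $x$ below $1/10$, returns $x'$ between $1/10$ and $4/5$, and returns $x$ again above $4/5$.

We can now state our main result.

\begin{theorem}\label{thm:main}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item For every $k$ there is a constant $C_k$ such that every instance with positive votes, $n$ districts, and $k$ parties has at most $C_kn^9$ breaking points.
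\item For every sufficiently large $n$, there is an instance with positive votes, $n$ districts, $n$ parties, and $H\le 2n$ that has $n^{\Omega(\log n)}$ breaking points.
\end{enumerate}
\end{theorem}

Part (ii) implies that $C_k$ cannot be polynomial in $k$.

\subsection{Connection to Cycles and Exchanges}

Given $x\in f(\delta)$ with multipliers $\lambda,\mu$, the \emph{reduced cost} of a seat $e$ in cell $(i,j)$ is $\bar w_e(\delta)=w_e(\delta)-\ln\lambda_i-\ln\mu_j$. By~\eqref{eq:def}, it is nonpositive if $e\in x$ and nonnegative otherwise.

Let $x\in f(\delta)$ and $x'\in f(\delta')$. Direct each \emph{added} seat, in $x'\setminus x$, from its district to its party. Direct each \emph{dropped} seat, in $x\setminus x'$, from its party to its district. The resulting digraph is Eulerian. Thus $x'-x$ decomposes into vectors $z$ with entries in $\{0,\pm1\}$ and disjoint supports, each forming a simple directed cycle. We call these vectors \emph{cycles}. Each has at most $2k$ seats. Since the multipliers cancel along a cycle,
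\begin{equation}\label{eq:cycle}
w(\delta)\cdot z=\sum_{e:z_e\ne0}|\bar w_e(\delta)|\ge0,\qquad
w(\delta')\cdot z=-\sum_{e:z_e\ne0}|\bar w_e(\delta')|\le0.
\end{equation}
A cycle is \emph{null} if its cost $w\cdot z$ vanishes identically.

A seat is \emph{relevant} if it belongs to some but not all apportionments. An \emph{exchange of type} $(j,j')$, for $j\ne j'$, is a pair $(e,e')$ of relevant seats in one district that belong to parties $j$ and $j'$, respectively. Its cost is $c=w_e-w_{e'}$. It \emph{occurs from $x$ to $x'$} if $e$ is added and $e'$ is dropped. With $y_{jj'}=\ln\mu_j-\ln\mu_{j'}$ we have
\begin{equation}\label{eq:exchange}
\bar w_e-\bar w_{e'}=c-y_{jj'}.
\end{equation}
If the exchange occurs from $x$ to $x'$, this quantity is nonnegative at $\delta$ and nonpositive at $\delta'$.

No cell both gains and loses seats, so a cycle consists of between $2$ and $k$ exchanges. Their types form a directed cycle on the parties, possibly of length two, which we call its \emph{party cycle}.

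\subsection{Structural Insights}

The three lemmas of this section are proved in Appendix~\ref{app:structure}.

\paragraph{Few seats are relevant.} The first lemma removes the dependence on the house size.

\begin{lemma}\label{lem:window}
Any two apportionments differ in at most $2k^2n$ seats, and there are $\calO(n)$ relevant seats.
\end{lemma}

\paragraph{Stable intervals.} The costs of two exchanges of the same type differ by $\ln(Q_1/Q_2)$, where each of $Q_1,Q_2$ is a positive constant times two factors of the form $t+\delta$. Let $\Sigma$ consist of $0$ and the real parts of the complex roots of all nonzero polynomials $Q_1-Q_2$ that arise in this way. Then $|\Sigma|=\calO(n^4)$.

An interval $I\subseteq(0,1)$ at distance $D>0$ from $\Sigma$ is \emph{$\eta$-stable} if its length is at most $\eta D$. On such an interval we use the variable $u=\delta/D$, in which $I$ has length at most $\eta$.

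\begin{lemma}\label{lem:stable}
Let $I$ be $\eta$-stable with $\eta\le1/(64k)$, and take derivatives with respect to $u$.
\begin{enumerate}[label=(\alph*)]
\item Let $g$ be the cost difference of two exchanges of the same type, or of two seats in the same cell. On $I$, the function $g$ has constant sign, $\sup|g|\le2\inf|g|$, and $|g'|\le8|g|$.
\item On $I$, the derivative of a signed sum of at most $2k$ seat costs is a polynomial of degree less than $2k$ times a function with values in $[1,2]$.
\end{enumerate}
\end{lemma}

Infinitely many stable intervals are needed to approach a point of $\Sigma$, but only a few of them contain breaking points.

\begin{lemma}\label{lem:cover}
For every $\eta\in(0,1)$, all but $\calO(n^4)$ breaking points can be covered by $\calO(\eta^{-1}n^6\log^2n)$ intervals that are $\eta$-stable.
\end{lemma}

\section{Upper Bound on the Number of Breaking Points}\label{sec:upper}

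Fix an $\eta$-stable interval $I$, and call its breaking points \emph{times}. Going through the times $u$ in increasing order, choose a cost function that is optimal at $u$ and differs from the previous choice. Let $x(u)$ be the lexicographically smallest feasible matrix with that cost function, and fix multipliers for it.

Consecutive matrices are then different. Moreover, \emph{no cycle $z$ in a decomposition of $x(u')-x(u)$ is null}. Otherwise, $x(u)+z$ and $x(u')-z$ would have the same cost functions as $x(u)$ and $x(u')$, and one of them would be lexicographically smaller than the matrix we chose.

A \emph{block} is a set of consecutive times. For a block $J$ and a pair of parties $p=\{j,j'\}$, the \emph{volume} $W_p(J)$ is the largest number of seat-disjoint exchanges of type $(j,j')$ that occur from $x(u)$ to $x(u')$ for a single choice of $u,u'\in J$. Swapping $u$ and $u'$ shows that the order of $j$ and $j'$ does not matter. By Lemma~\ref{lem:window}, all volumes are at most $W=k^2n$.

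\subsection{Blocks with a Fixed Set of Busy Pairs}

The next lemma is the core of the proof. What matters is that the exponent of $r$ does not depend on $k$. Let $\kappa=2^{10}k^5$.

\begin{lemma}\label{lem:key}
There is a constant $C=C(k)$ with the following property. Let $r\ge1$, $m>0$, and $\eta\le1/(Cr)$. Let $S$ be a nonempty set of pairs of parties, and let $J$ be a block with
\[
W_p(J)\le rm\quad\text{for all }p,\qquad W_p(J)\le m/\kappa\quad\text{for all }p\notin S.
\]
If $J_1,\dots,J_N\subseteq J$ are disjoint blocks with $W_p(J_\ell)\ge m$ for all $\ell\in[N]$ and $p\in S$, then $N\le Cr^2$.
\end{lemma}

We prove the lemma through three claims. Number the blocks from left to right. Let $\varepsilon=1/\lceil C'r\rceil$, where $C'\ge64k$ is a constant that we choose at the end, and assume $\eta\le\varepsilon$. Until then, hidden constants do not depend on $C'$.

Call an exchange \emph{busy} if its pair of parties is in $S$, and call a cycle busy if all its exchanges are. A decomposition of the difference between two times of $J$ contains at most $k^2rm$ exchanges, of which at most $k^2m/\kappa$ are not busy. Its cycles that are not busy therefore contain at most $2k^3m/\kappa\le m/4$ seats in total.

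For every $\ell$ and every $\{j,j'\}\in S$ with $j<j'$, fix a family of at least $m$ exchanges witnessing the volume of this pair in $J_\ell$. By Lemma~\ref{lem:stable}(a), their costs are totally ordered on $I$. Let the \emph{anchor} $c^\ell_{jj'}$ be a median among these costs. Then $c^\ell_{j'j}=-c^\ell_{jj'}$ is a median for the reversed exchanges. For each party cycle $Z$ that uses only pairs in $S$, define
\[
\theta^\ell_Z=\sum_{(j,j')\in Z}c^\ell_{jj'},\qquad h^\ell_Z=(\theta^\ell_Z)'.
\]
We write $\|h^\ell(u)\|=\max_Z|h^\ell_Z(u)|$, and $\|h^\ell\|_K$ for the supremum of this quantity over an interval $K$. The values $y_{jj'}$ sum to zero along $Z$, so at every time $u$,
\begin{equation}\label{eq:theta}
\theta_Z^\ell(u)=\sum_{(j,j')\in Z}\big(c^\ell_{jj'}(u)-y_{jj'}(u)\big).
\end{equation}

The first claim says that the multipliers can move away from an anchor only if many cycles change their cost.

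\begin{claim}\label{cl:many}
Let $u'\in J$ and $\{j,j'\}\in S$, and suppose that $|y_{jj'}(u')-c^\ell_{jj'}(u')|\ge\sigma>0$. Then there is $u\in J_\ell$ such that every decomposition of $x(u')-x(u)$ contains at least $m/(8k)$ busy cycles whose costs at $u$ and $u'$ differ by at least $\sigma/2$.
\end{claim}

\begin{proof}
By antisymmetry, assume that $y_{jj'}(u')-c^\ell_{jj'}(u')\ge\sigma$. Let $u\in J_\ell$ be the time from which the fixed exchanges $(e,e')$ of type $(j,j')$ occur, so that $e\notin x(u)$ and $e'\in x(u)$. At least $m/2$ of them cost no more than the anchor. For each of these, \eqref{eq:exchange} gives $\bar w_e(u')\le-\sigma/2$ or $\bar w_{e'}(u')\ge\sigma/2$. In the first case $e\in x(u')$, and in the second $e'\notin x(u')$.

Hence $x(u)$ and $x(u')$ differ in at least $m/2$ seats whose reduced cost at $u'$ has absolute value at least $\sigma/2$. At least $m/4$ of these seats lie on busy cycles. A cycle has at most $2k$ seats, so the claim follows from~\eqref{eq:cycle}.
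\end{proof}

The second claim says that the anchors describe all busy exchanges with a small relative error.

\begin{claim}\label{cl:drift}
Let $K\subseteq I$ be an interval containing $J_\ell$, and let $\Delta=4\eta\|h^\ell\|_K$. For all $\{j,j'\}\in S$, we have $|y_{jj'}-c^\ell_{jj'}|\le\Delta$ at every time in $J\cap K$. If an exchange of type $(j,j')$ with cost $c$ occurs between two such times, then
\[
|c-c^\ell_{jj'}|\le2\Delta\quad\text{and}\quad|(c-c^\ell_{jj'})'|\le16\Delta\quad\text{on }I.
\]
Moreover, $h^\ell$ is not identically zero.
\end{claim}

\begin{proof}
Let $\sigma$ be the maximum of $|y_{jj'}-c^\ell_{jj'}|$ over the pairs in $S$ and the times in $J\cap K$. For an exchange as in the statement, $c-y_{jj'}$ is nonnegative at one time and nonpositive at another. Thus $g=c-c^\ell_{jj'}$ is at least $-\sigma$ somewhere and at most $\sigma$ somewhere. Lemma~\ref{lem:stable}(a) yields $|g|\le2\sigma$ and $|g'|\le16\sigma$ on $I$.

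If $\sigma>0$, Claim~\ref{cl:many} provides a busy cycle whose cost changes by at least $\sigma/2$ within $K$. The derivative of this cost has absolute value at most $\|h^\ell\|_K+16k\sigma$ on $K$. Therefore $\sigma/2\le\eta\|h^\ell\|_K+16k\eta\sigma$, and $\eta\le 1/(64k)$ gives $\sigma\le\Delta$.

If $h^\ell\equiv0$, then $\Delta=0$. Each $\theta^\ell_Z$ is constant, and it is zero by~\eqref{eq:theta}. All busy exchanges between times of $J_\ell$ have the same cost as their anchors, so all busy cycles between these times are null. But a difference with at least $m$ exchanges has more than $m/4$ seats and so contains a busy cycle, a contradiction.
\end{proof}

The error in Claim~\ref{cl:drift} is measured against a supremum, which is too weak near the zeros of $h^\ell$. These zeros depend on $\ell$. The third claim finds one set of anchors whose zeros avoid many of the blocks.

\begin{claim}\label{cl:clean}
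If $N$ exceeds a constant depending on $k$, then there are an index $\ell_0$ and an interval $U\subseteq I$ that lies on one side of $J_{\ell_0}$ and contains $N'\ge\Omega(\varepsilon N)-1$ of the blocks, such that $h=h^{\ell_0}$ satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item For all $u\in U$, we have $\|h\|_{K(u)}=\calO(\|h(u)\|)$, where $K(u)$ is the convex hull of $J_{\ell_0}\cup\{u\}$.
\item Each coordinate of $h/\|h\|$ varies by at most $\varepsilon$ on $U$.
\end{enumerate}
\end{claim}

\begin{proof}
Lemma~\ref{lem:stable}(b) associates a polynomial with every coordinate of $h^\ell$. Choose $T=T(k)$ larger than the total number of complex roots that the nonzero ones among these polynomials can have, for any single $\ell$. After discarding fewer than half of the blocks, assume that $4^T$ divides $N$. We use the same symbol for a run of consecutive blocks and for its convex hull.

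Let $B_0$ be the run of all blocks. For $t=0,\dots,T-1$, split $B_t$ into four runs with equally many blocks. If the second is no longer than the third, let $B_{t+1}$ be the second and $G_t$ the fourth. Otherwise, let $B_{t+1}$ be the third and $G_t$ the first. In both cases, the distance between $G_t$ and $B_{t+1}$ is at least the length of $B_{t+1}$.

Take $J_{\ell_0}$ in $B_T$. For $t<t'$, $u\in G_t$, and $u'\in G_{t'}$, both $u'$ and $J_{\ell_0}$ lie in $B_{t+1}$. Hence $|K(u)|\le2|u-u'|$ and $|K(u')|\le|u-u'|$, and the complex discs of radii $|K(u)|/4$ and $|K(u')|/4$ around $u$ and $u'$ are disjoint. There are fewer than $T$ roots for $h$. So, for some $t$, every root $\xi$ satisfies $|u-\xi|\ge|K(u)|/4$ for all $u\in G_t$. Then $|u''-\xi|\le5|u-\xi|$ for all $u''\in K(u)$, which proves (i) on $G_t$ with the constant $2\cdot5^{2k}$. In particular, $h$ has no zero on $G_t$.

Now cut $G_t$ at the zeros of all functions $h_Z-s\varepsilon h_{Z'}$ that do not vanish identically, for integers $|s|\le1/\varepsilon$. These are rational functions of bounded degree, so there are $\calO(1/\varepsilon)$ cuts. Between two cuts, all these functions have constant sign. There, a fixed coordinate attains $\|h\|$, and (ii) holds. Each cut meets the convex hull of at most one block, so some open piece $U$ contains $\Omega(\varepsilon N)-1$ blocks.
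\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Take $h$, $U$, and $N'$ from Claim~\ref{cl:clean}. It suffices to show that $N'=\calO(r)$, so let $N'\ge1$. Nothing we use depends on the direction of time, so we may assume that $U$ lies to the right of $J_{\ell_0}$. Let $u^*$ be the last time of the last block in $U$, and put $\beta=h(u^*)/\|h(u^*)\|$.

For times $u<u'$ in $J\cap U$, let $A(u,u')=\int_u^{u'}\|h\|$. Lemma~\ref{lem:stable}(b) and the equivalence of norms on polynomials of bounded degree give $(u'-u)\|h(u')\|=\calO(A(u,u'))$. Consider busy exchanges whose types form a party cycle $Z$, each of them occurring between two times in $J\cap K(u')$. By Claims~\ref{cl:drift} and~\ref{cl:clean}(i), their total cost $\varphi$ satisfies $\varphi'=h_Z+\calO(\eta)\|h(u')\|$. Integrating and using Claim~\ref{cl:clean}(ii), we obtain
\begin{equation}\label{eq:slope}
\varphi(u')-\varphi(u)=\big(\beta_Z+\calO(\varepsilon)\big)\,A(u,u').
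\end{equation}
Call $\beta_Z\in[-1,1]$ the \emph{weight} of a busy cycle with party cycle $Z$. By~\eqref{eq:cycle} and~\eqref{eq:slope}, every busy cycle in a forward difference $x(u')-x(u)$ has weight at most $\calO(\varepsilon)$.

\medskip\noindent\emph{Each block contributes negative weight.}
Let $J_\ell\subseteq U$ have first and last times $u_-<u_+$, and let $A=A(u_-,u_+)$. Apply~\eqref{eq:slope} to the anchors of $J_\ell$ along a party cycle with $|\beta_Z|=1$. For $C'$ large, $\theta_Z^\ell$ changes by at least $A/2$, so $|\theta^\ell_Z|\ge A/4$ at $u_-$ or at $u_+$. By~\eqref{eq:theta}, Claim~\ref{cl:many} applies at that time with $\sigma=A/(4k)$.

We obtain two times in $J_\ell$ whose forward difference contains at least $m/(8k)$ busy cycles with a cost change of at least $A/(8k)$ in absolute value. The change is negative by~\eqref{eq:cycle}. By~\eqref{eq:slope}, each of these cycles has weight at most $-1/(16k)$ when $C'$ is large.

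List these pairs of times, over all blocks in $U$, as $u_1<\dots<u_{2N'}$. Consider the closed tour
\[
x(u_1),\ x(u_2),\ \dots,\ x(u_{2N'}),\ x(u_1).
\]
Decompose each of its $2N'$ differences into cycles, and let $\Psi$ be the total weight of the busy cycles. The last difference contributes at most $k^2rm$, so
\begin{equation}\label{eq:psi-upper}
\Psi\le-\frac{N'm}{128k^2}+\calO(\varepsilon N'rm)+k^2rm.
\end{equation}

\medskip\noindent\emph{A closed tour has almost no weight.}
View $S$ as a graph on the parties. Choose numbers $\pi_j$ such that
\[
\omega_{jj'}=\frac{(c^{\ell_0}_{jj'})'(u^*)-\pi_j+\pi_{j'}}{\|h(u^*)\|}
\]
vanishes on a spanning forest of $S$. Then $\beta_Z$ is the sum of $\omega$ along $Z$, and the fundamental cycles show that $|\omega_{jj'}|\le1$. Represent each exchange of the tour by an arc from its dropped seat to its added seat, and give a busy arc of type $(j,j')$ the weight $\omega_{jj'}$. Every seat is added as often as it is dropped, so these arcs split into closed walks. Each walk stays within one district.

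Consider a walk of $L$ busy arcs from a seat $e'$ to a seat $e$ in the same cell, and let $g=w_e-w_{e'}$. By Claims~\ref{cl:drift} and~\ref{cl:clean}(i), each arc satisfies
\[
|c(u^*)-y_{jj'}(u^*)|=\calO(\eta)\|h(u^*)\|,\qquad |(c-c^{\ell_0}_{jj'})'(u^*)|=\calO(\eta)\|h(u^*)\|.
\]
The costs $c$ sum to $g$ along the walk, while the terms $y$ and $\pi$ cancel. The first estimate therefore gives $|g(u^*)|=\calO(\eta L)\|h(u^*)\|$, and Lemma~\ref{lem:stable}(a) gives the same bound for $|g'(u^*)|$. By the second estimate, the weight of the walk is $\calO(\eta L)$ in absolute value.

Given an arbitrary walk of $L$ busy arcs, cut it at its last visit to its initial cell, remove the next arc, and repeat. This splits it into walks of the kind just considered and at most $k$ single arcs. Its weight is thus at most $k+\calO(\eta L)$ in absolute value.

The tour has at most $2N'k^2rm$ arcs, of which at most $2N'k^2m/\kappa$ are not busy. Deleting the latter leaves some closed walks and at most one open walk per deleted arc. In addition, the total weight of the busy arcs differs from $\Psi$ by at most $k$ for each cycle that is not busy. Altogether,
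\begin{equation}\label{eq:psi-abs}
|\Psi|\le2k\cdot\frac{2N'k^2m}{\kappa}+\calO(\eta N'rm)=\frac{N'm}{256k^2}+\calO(\varepsilon N'rm).
\end{equation}
Choose $C'$ so large that the two error terms in~\eqref{eq:psi-upper} and~\eqref{eq:psi-abs} add up to at most $N'm/(512k^2)$. Then $N'\le512k^4r$, and hence $N=\calO(r/\varepsilon)=\calO(r^2)$.
\end{proof}

\subsection{Combining the Scales}

Applying Lemma~\ref{lem:key} in a nested way, once for each pair of parties and with $r$ of order $n$, would put $k$ back into the exponent. Instead, we use it only for finitely many values of $r$, all independent of $n$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $P=\binom k2$. For $q\ge1$ and $m>0$, let $T_q(m)$ be the largest number of disjoint blocks in each of which at least $q$ pairs have volume at least $m$. Then $T_{P+1}\equiv0$, and $T_1(m)=0$ for $m>W$. The interval $I$ contains at most $2T_1(1)+1$ times.

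The times can be partitioned into at most $2T_q(m)+1$ blocks, each with fewer than $q$ pairs of volume at least $m$. To do so, repeatedly take the shortest initial block with at least $q$ such pairs and split off its last time as a singleton.

Take the common refinement of these partitions for the parameters $(1,rm)$ and $(q+1,m/\kappa)$. It has at most $2T_1(rm)+2T_{q+1}(m/\kappa)+1$ parts. Among the blocks counted by $T_q(m)$, at most one straddles each cut. If a part contains one of these blocks, then exactly $q$ pairs have volume at least $m/\kappa$ in that part. These pairs have volume at least $m$ in all the counted blocks that the part contains, so Lemma~\ref{lem:key} applies. For a constant $\hat C=\hat C(k)$ and $\eta\le1/(Cr)$, we get
\begin{equation}\label{eq:rec}
T_q(m)\le\hat Cr^2\big(T_1(rm)+T_{q+1}(m/\kappa)+1\big).
\end{equation}

We apply~\eqref{eq:rec} for $q=1,\dots,P$ in turn, with values $r_1,\dots,r_P$ of $r$. Writing $E_q=\prod_{s\le q}\hat Cr_s^2$ and $R_q=r_q/\kappa^{q-1}$, this gives
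\[
T_1(m)\le\sum_{q=1}^PE_q\big(T_1(R_qm)+1\big).
\]
Once $r_1,\dots,r_{q-1}$ are fixed, $E_qR_q^{-5/2}$ tends to $0$ as $r_q$ grows. We can thus choose the $r_q$ successively, depending only on $k$, so that $R_q\ge2$ and $E_qR_q^{-5/2}\le1/(2P)$. Set $\eta=1/(C\max_qr_q)$ and $E=2\sum_qE_q$.

We claim that $T_1(m)\le E(W/m)^{5/2}$. This is clear for $m>W$. For $m\le W$, induction on $\lfloor\log_2(W/m)\rfloor$ gives
\[
T_1(m)\le\frac E2\Big(\frac Wm\Big)^{5/2}+\frac E2\le E\Big(\frac Wm\Big)^{5/2}.
\]
Hence every $\eta$-stable interval contains $\calO(n^{5/2})$ breaking points. By Lemma~\ref{lem:cover}, their total number is $\calO(n^{17/2}\log^2n)=\calO(n^9)$.
\end{proof}

\section{Lower Bound on the Number of Breaking Points}\label{sec:lower}

In this section, all hidden constants are absolute. We use the following result.

\begin{fact}[\cite{MS01}; see also {\cite[Theorem 1]{GR19}}]\label{fact:paths}
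For every sufficiently large $\nu$, there is a simple directed acyclic graph with $\nu$ vertices, a source, a sink, and arc weights $\alpha_e+\theta\beta_e$ with rational coefficients of $\calO(\log^3\nu)$ bits, such that the weight of a shortest source--sink path has $\nu^{\Omega(\log\nu)}$ linear pieces as a function of $\theta\in\RR$.
\end{fact}

Near $\delta=1/2$, the method can simulate a parametric matching problem whose slopes are reciprocals of odd numbers.

\begin{lemma}\label{lem:embed}
Let $G\subseteq[n]\times[n]$ be a bipartite graph with a perfect matching, and give each edge a label $t_e\in\NN_0$ and a rational number $\alpha_e$. Suppose that the minimum weight of a perfect matching, for the weights $\alpha_e+\theta/(2t_e+1)$, has $N$ linear pieces. Then there is an instance with $n$ districts, $n$ parties, and $H=n+\sum_et_e$ that has at least $N-1$ breaking points.
\end{lemma}

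\begin{proof}
Put $t_{ij}=0$ outside $G$, and let $a_i=1+\sum_jt_{ij}$ and $b_j=1+\sum_it_{ij}$. For a small rational $\varepsilon\ge0$, define
\[
v_{ij}=\begin{cases}(t_{ij}+\frac12)(1-\varepsilon\alpha_{ij})&\text{if }(i,j)\in G,\\[2pt] \frac14&\text{otherwise,}\end{cases}
\qquad\delta(\theta)=\frac{1+\varepsilon\theta}2.
\]
Scaling the votes to integers does not affect the outcomes.

For $\varepsilon=0$, the seat $(i,j,t)$ in a cell of $G$ has negative, zero, or positive cost according as $t$ is below, equal to, or above $t_{ij}$. All seats outside $G$ have positive cost. The minimizers are therefore exactly the sums of the matrix $(t_{ij})$ and a perfect matching of $G$. By continuity, all minimizers have this form when $\theta$ is fixed and $\varepsilon>0$ is small. The additional seat on a matching edge $e$ costs
\[
\ln\Big(1+\frac{\varepsilon\theta}{2t_e+1}\Big)-\ln(1-\varepsilon\alpha_e)=\varepsilon\Big(\alpha_e+\frac\theta{2t_e+1}\Big)+o(\varepsilon).
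\]
So, for small $\varepsilon$, every matrix in $f(\delta(\theta))$ comes from a minimum-weight matching at $\theta$.

Pick one value of $\theta$ in the interior of each linear piece, and take $\varepsilon$ small enough for all of them. The $N$ outcomes are pairwise disjoint. If $f$ were constant strictly between two consecutive thresholds, its value would be contained in both of their outcomes by continuity. Each of the $N-1$ open intervals therefore contains a breaking point.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Take the graph of Fact~\ref{fact:paths} and clear denominators, so that all coefficients are integers of $\nu^{\calO(1)}$ bits. We first apply the standard reduction to matchings. Delete the arcs that enter the source or leave the sink. Create a row for every vertex except the sink and a column for every vertex except the source. Each arc becomes an edge from the row of its tail to the column of its head. For each inner vertex, an edge of weight zero joins its row and its column. Since the graph is acyclic, perfect matchings correspond to source--sink paths of the same weight.

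We now express the slopes through small odd denominators. Let $\Pi$ be the product of the first $q$ odd primes, where $q=\nu^{\calO(1)}$ is chosen so that $\Pi>|\beta_e|$ for all $e$. For each edge $e$, partial fractions give integers $z_p\in\{0,\dots,p-1\}$ and $z_0$ with
\[
\frac{\beta_e}{\Pi}=\sum_{p\mid\Pi}\frac{z_p}p-z_0,
\]
where $p$ ranges over primes. Since $|\beta_e|<\Pi$, both $z_0$ and $s=\sum_pz_p-z_0$ are nonnegative. Form two lists of fractions:
\begin{itemize}
\item the first contains $2z_p$ copies of $1/p$ for each $p$, and $s+1$ copies of $1$;
\item the second contains $2z_0$ copies of $1$ and $3s$ copies of $1/3$.
\end{itemize}
The first list has exactly one more entry than the second, and their sums differ by $1+2\beta_e/\Pi$.

Replace $e$ by a path whose edges take their slopes alternately from the first and the second list. An edge of slope $1/(2t+1)$ receives the label $t$. The first edge has constant term $\alpha_e$, and the others have constant term zero. A perfect matching uses either all edges of the first list, which corresponds to using $e$, or all edges of the second.

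All perfect matchings of the original graph have the same size. Hence, up to a linear function common to all matchings, the new weight at $\theta$ equals the old weight at $2\theta/\Pi$. There are still $\nu^{\Omega(\log\nu)}$ linear pieces.

The number of vertices and the sum of the labels are $\nu^{\calO(1)}$. Given $n$, choose $\nu=n^{\Omega(1)}$ so that both are at most $n$, and add isolated edges with label $0$ until each side has $n$ vertices. Lemma~\ref{lem:embed} gives an instance with $H\le2n$ and $n^{\Omega(\log n)}$ breaking points.
\end{proof}

\section{Discussion}

Imposing party totals changes the effect of the rounding threshold: an apportionment can disappear and return, and no polynomial bounds the number of breaking points. Nevertheless, a single exponent works for every fixed number of parties.

Our bounds are not tight. We have not optimized the exponent $9$, and it is natural to ask whether a subquadratic bound holds for every fixed $k$, as it does for vectors. The constant $C_k$ in our proof grows very quickly, so the upper bound is not informative when $k$ is comparable to $n$. Whether the worst case is quasi-polynomial in that regime is not settled here. Finally, we have held the totals fixed and considered only stationary rules. The power-mean family, for which~\cite{CCSTV} also prove an $\calO(n^{4/3})$ bound, would require substitutes for the rational functions behind Lemmas~\ref{lem:stable} and~\ref{lem:cover}.

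\appendix
\section{Proofs Deferred from Section~\ref{sec:structure}}\label{app:structure}

\subsection{Proof of Lemma~\ref{lem:window}}

Fix a threshold and multipliers for each of the finitely many apportionments. For two apportionments $x$ and $x'$, condition~\eqref{eq:def} and $\delta,\delta'\in(0,1]$ give
\begin{equation}\label{eq:two}
x_{ij}\ge x'_{ij}+2\quad\Longrightarrow\quad\lambda_i\mu_j>\lambda'_i\mu'_j.
\end{equation}
Along a cycle of $x'-x$, the product of the ratios $\lambda_i\mu_j/(\lambda'_i\mu'_j)$ over the cells that gain a seat equals the product over the cells that lose one. By~\eqref{eq:two}, the cycle must therefore contain a cell with $|x_{ij}-x'_{ij}|=1$. Such a cell lies on only one cycle of a decomposition. So there are at most $kn$ cycles, with at most $2k^2n$ seats in total.

Next, fix an apportionment $x^\circ$. Let $R_i$ be the maximum of $|x_{ij}-x^\circ_{ij}|$ over all parties $j$ and apportionments $x$. There are at most $2k\sum_iR_i$ relevant seats. For $j\ne j'$, let $x^{jj'}$ be an apportionment maximizing $\mu_j/\mu_{j'}$.

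Suppose that $x$ attains $R_i>0$. Since the row sums are fixed, there are $j,j'$ with $x_{ij}-x^\circ_{ij}\ge R_i/k$ and $x^\circ_{ij'}-x_{ij'}\ge R_i/k$. The matrix $x'=x^{jj'}$ satisfies $x'_{ij}\ge x_{ij}-1$ or $x'_{ij'}\le x_{ij'}+1$, since otherwise~\eqref{eq:two} would give $\mu_j/\mu_{j'}>\mu'_j/\mu'_{j'}$. Thus $x^{jj'}$ and $x^\circ$ differ in at least $R_i/k-1$ seats of district $i$. Summing over the districts and applying the first part to each of the fewer than $k^2$ matrices $x^{jj'}$, we get $\sum_iR_i\le k(n+2k^4n)$.\qed

\subsection{Proof of Lemma~\ref{lem:stable}}

For (a), write $g=\ln(Q_1/Q_2)$ and assume that $g\not\equiv0$. For two seats in one cell, $Q_1$ and $Q_2$ are single factors $t+\delta$, and $Q_1-Q_2$ is constant. In all cases, the roots of $Q_1$, $Q_2$, and $Q_1-Q_2$ have distance at least $D$ from $I$. So $g$ has no zero on $I$, and the logarithmic derivatives of these three polynomials with respect to $u$ are at most $2$ in absolute value.

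This gives $|g'|\le4$, which suffices where $|g|\ge1$. Applied to $e^g-1=(Q_1-Q_2)/Q_2$, it also gives $|g'|\le4|1-e^{-g}|$, which is at most $8|g|$ where $|g|\le1$. Integrating $|g'|\le8|g|$ shows that $|g|$ varies by a factor of at most $e^{8\eta}\le2$.

For (b), the derivative is a polynomial of degree less than $2k$ divided by at most $2k$ factors $t+\delta$. Each factor varies on $I$ by a factor of at most $1+\eta$, and $(1+\eta)^{2k}\le2$.\qed

\subsection{Proof of Lemma~\ref{lem:cover}}

We use the following lemma of Goemans.

\begin{fact}[\cite{Rad92}]\label{fact:goemans}
Let $\gamma\in\RR^M$ with $M\ge2$, and let $z_1,\dots,z_q\in\{0,\pm1\}^M$ satisfy $0<\gamma\cdot z_{s+1}\le\frac12\,\gamma\cdot z_s$ for all $s<q$. Then $q=\calO(M\log M)$.
\end{fact}

Define the \emph{scale} of a nonzero real number $\xi$ as $\lfloor\log_2|\xi|\rfloor$. Fact~\ref{fact:goemans} implies that, for fixed $\gamma$, the nonzero numbers $\gamma\cdot z$ with $z\in\{0,\pm1\}^M$ have $\calO(M\log M)$ different scales. Below, $M=\calO(n)$ is the number of relevant seats.

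For each breaking point $\tau$, take $x,x'\in f(\tau)$ with different cost functions. Some cycle $z_\tau$ of $x'-x$ is not null. By~\eqref{eq:cycle}, its cost vanishes at $\tau$, so $x+z_\tau\in f(\tau)$.

We first deal with the singularity at $\delta=0$. For a cycle $z$, let $\chi(z)$ be the sum of $z_e$ over the seats with $t=0$. If $\chi(z)>0$, then the cost of $z$ has derivative at least $1/\delta-k$ with respect to $\delta$, so it increases strictly on $(0,1/k)$. By~\eqref{eq:cycle}, for $\delta<\delta'<1/k$, no matrix in $f(\delta')$ has more nonzero entries than any matrix in $f(\delta)$. If $\chi(z_\tau)\ne0$, then $f(\tau)$ contains matrices with different numbers of nonzero entries. This can thus happen for at most $kn$ breaking points below $1/k$. We discard these breaking points and those in $\Sigma$, which are $\calO(n^4)$ in total.

\begin{claim}\label{cl:scales}
Fix $\zeta\ge0$. Let $R=\zeta$ if $\zeta>0$, and let $R=1$ if $\zeta=0$. Over the remaining breaking points with $0<|\tau-\zeta|\le R/(3\cdot4^k)$, the numbers $\tau-\zeta$ have $\calO(n^2\log^2n)$ different scales.
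\end{claim}

\begin{proof}
If $\zeta=0$, then $\chi(z_\tau)=0$. The terms $\ln\delta$ then cancel, and we omit them from the seat costs. In either case, expand the cost of $z=z_\tau$ as $\sum_{s\ge0}\alpha_s(\delta-\zeta)^s$. Each $\alpha_s$ is the inner product of $z$ with a vector that depends only on $s$ and $\zeta$. If it is nonzero, it has one of $\calO(n\log n)$ scales.

Let $d=2k$. For $s\ge1$ we have $s|\alpha_s|R^s=|p_s|$, where $p_s$ is a signed sum of the $s$-th powers of at most $d$ numbers $R/(t+\zeta)\in(0,1]$. The sequence $(p_s)$ satisfies a linear recurrence of order $d$ whose coefficients have absolute values summing to at most $2^d$. With $Q=\max_{1\le s\le d}|p_s|$, this gives $|p_s|\le2^{d(s-d)}Q$ for $s>d$. For $\xi=|\tau-\zeta|/R\le1/(3\cdot2^d)$, it follows that
\[
\sum_{s>d}|\alpha_s||\tau-\zeta|^s\le\frac{Q\xi^d}{2d}\le\frac12\max_{0\le s\le d}|\alpha_s||\tau-\zeta|^s.
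\]
The maximum is positive because $z$ is not null. As the series vanishes at $\tau$, a second term of index at most $d$ is within a factor $2d$ of this maximum. Hence, for some $s<s'\le d$,
\[
(s'-s)\log_2|\tau-\zeta|=\log_2|\alpha_s|-\log_2|\alpha_{s'}|+\calO(1),
\]
and the claim follows.
\end{proof}

Taking $\zeta=0$ shows that the remaining breaking points themselves have $\calO(n^2\log^2n)$ scales. Now fix $\zeta\in\Sigma$, and consider the remaining breaking points $\tau$ for which $\zeta$ is a nearest point of $\Sigma$. Since $0\in\Sigma$, we have $\zeta\ge0$ and $|\tau-\zeta|\le\tau$. If $|\tau-\zeta|\le\zeta/(3\cdot4^k)$, then Claim~\ref{cl:scales} applies. Otherwise $\tau\le(1+3\cdot4^k)|\tau-\zeta|$, so the scales of $\tau-\zeta$ and $\tau$ differ by $\calO(1)$. In total, $\tau-\zeta$ has $\calO(n^2\log^2n)$ possible scales.

For each such scale $s$ and each side of $\zeta$, the points of $(0,1)$ that have $\zeta$ as a nearest point of $\Sigma$, at a distance of scale $s$, form an interval. This interval has length at most $2^s$ and distance at least $2^s$ from $\Sigma$, so it splits into $\lceil1/\eta\rceil$ intervals that are $\eta$-stable. Summing over the $\calO(n^4)$ points of $\Sigma$ completes the proof.\qed

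\end{document}
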